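# BLOCKING FRAMES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Fulkerson showed that the absolute values of the elementary vectors of two complementary orthogonal subspaces of $\mathbb R^n$ form a blocking pair of matrices, whichever coordinate is used to normalize them. We ask which other pairs of families of nonnegative vectors, each family having pairwise incomparable supports, have this property. We call such a pair a *blocking frame*. Its supports are always the circuits and cocircuits of a matroid.

It is shown that blocking frames are closed under minors, and that a blocking frame comes from a real subspace if and only if its matroid has neither the Fano matroid nor its dual as a minor.

If the matroid is 3-connected, then the frame comes from a real subspace, or is a scaled $(0,1)$-frame on a binary matroid, or has one of two particular matroids, on 8 and 12 elements, as a minor.

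The third alternative does occur. A construction from $\pm1$ matrices gives blocking frames, and hence exact max-flow min-cut theorems, on these two matroids and on infinitely many other 3-connected matroids that are representable over no field.

## 1. INTRODUCTION

Fix an edge $e$ of a graph. The circuits through $e$ and the cuts through $e$, with $e$ removed, form a blocking pair. Fulkerson [6; 7, Sec. 5] extended this fact from graphs to arbitrary real subspaces. This paper concerns the converse of his theorem.

Let $E$ be a finite set, and let $\mathcal X$ and $\mathcal Y$ be families of nonzero vectors in $\mathbb R_+^E$, taken up to positive multiples. Assume that within each family no support contains another. For $e\in E$, let $\mathcal X_e$ be the matrix with rows

$$x|_{E-e}/x_e,\qquad x\in\mathcal X,\ x_e>0,$$

and define $\mathcal Y_e$ similarly. Call $(\mathcal X,\mathcal Y)$ a *blocking frame* if $\mathcal X_e$ and $\mathcal Y_e$ are blocking matrices for every $e$. By [7, Theorem 3.1], this says that for every $e$ and every capacity vector $w\ge0$,

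$$\max\{1\cdot\eta:\ \eta\ge0,\ \eta\mathcal X_e\le w\}=\min\{b\cdot w:\ b\text{ a row of }\mathcal Y_e\}.\tag{1.1}$$

Two kinds of example are known. In the first, which we call *real*, $\mathcal X$ and $\mathcal Y$ consist of the absolute values of the elementary vectors of a subspace and of its orthogonal complement. In the second, they consist of the incidence vectors of the circuits and cocircuits of a binary matroid that is *1-flowing* in the sense of Seymour [16]. The pairs of matrices are then among those studied by Lehman [10]. The Fano matroid $F_7$ gives an example of the second kind that is not of the first.

Every blocking frame has an underlying matroid $M$ (Sec. 2). A *Fano minor* is a minor isomorphic to $F_7$ or $F_7^*$. As in [11], $AG(3,2)'$ and $T_{12}'$ denote the unique matroids obtained by relaxing a circuit-hyperplane of the binary matroids $AG(3,2)$ and $T_{12}$. We prove the following.

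1. A blocking frame is real if and only if $M$ has no Fano minor (Theorem 4.3).
2. Every minor of a blocking frame is a blocking frame (Theorem 4.4).
3. If $M$ is 3-connected, then the frame is real, or $M$ is binary, or $M$ has an $AG(3,2)'$ or $T_{12}'$ minor (Theorem 5.1).
4. Both $AG(3,2)'$ and $T_{12}'$ carry blocking frames, as do infinitely many other 3-connected matroids representable over no field (Corollary 6.2).

The first statement extends Tutte's characterization of regular matroids, with the max-flow min-cut equality taking the place of the assumption that $M$ is binary. It shows, for example, that no weighting of the circuits and cocircuits of the Vámos matroid, the non-Pappus matroid, or the complex matroid $AG(2,3)$ satisfies (1.1) at every element.

The second statement is not automatic, as it is for $(0,1)$-matrices. Contracting a coordinate of a nonnegative matrix can leave essential rows with nested supports, so one cannot begin by passing to a small minor. The key step, Theorem 3.1, avoids this by showing that a counterexample would produce a polyhedron in $\mathbb R^3$ equal to its own blocker.

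We use the language of matroids over the triangle hyperfield [1, 4]. Two other ingredients come from matroid theory. Lemma 4.2, on recovering signs, adapts Gerards' proof [8] of Tutte's theorem, and we claim no novelty for it. Theorem 5.1 rests on the excluded-minor theorem of Mayhew, Oporowski, Oxley and Whittle [11]. We do not determine which binary matroids are 1-flowing; that is the subject of a conjecture in [16], and nothing here depends on it. Matroid terminology follows [14].

## 2. FRAMES

For a nonnegative matrix $A$, let $P(A)$ be the sum of the convex hull of its rows and the nonnegative orthant. The blocker of such a polyhedron $P$ is $\hat P=\{u\ge0:u\cdot P\ge1\}$. If $A,B$ are blocking matrices, then $P(A)$ and $P(B)$ are blockers of each other. This remains true after discarding the rows of $A$ that are positive in some column and then dropping that column from both matrices [7, Secs. 2 and 4].

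For nonnegative vectors, write $x\perp y$ if

$$x_ey_e\le\sum_{f\ne e}x_fy_f\quad\text{for every }e.$$

In a blocking frame, $x\perp y$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. Hence their supports never meet in exactly one element. This and the painting theorem of [7, Sec. 4] are Minty's axioms [12]. Thus the supports in $\mathcal X$ and $\mathcal Y$ are the circuits and cocircuits of a matroid.

Let $M$ be a matroid of rank $r$ on $E$. A *frame* on $M$ is a nonnegative function $p$ on the $r$-subsets of $E$, positive exactly on the bases, that satisfies Ptolemy's inequalities

$$p_{ij}p_{kl}\le p_{ik}p_{jl}+p_{il}p_{jk}.\tag{2.1}$$

Here $S$ is any $(r-2)$-set, $i,j,k,l\notin S$, $p_{ij}=p(S+i+j)$, and $p_{ii}=0$. The *circuit vectors* and *cocircuit vectors* of $p$ are, up to positive multiples, the nonzero vectors

$$x_f=p(T-f)\quad(f\in T,\ |T|=r+1),\qquad y_f=p(T+f)\quad(f\notin T,\ |T|=r-1),$$

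with all other coordinates zero. To *scale* $p$ is to replace it by $c\,p(B)\prod_{e\in B}t_e$, with $c$ and all $t_e$ positive.

Frames are the weak matroids over the triangle hyperfield. We use the following facts, of which (a) and (b) are from [1] and (c) is from [2].

**(a)** There is one circuit vector on each circuit and one cocircuit vector on each cocircuit, and either family determines $p$ up to a constant factor. Any two families of nonnegative vectors supported on the circuits and cocircuits of $M$, with $x\perp y$ throughout, arise from a frame. In particular, a blocking frame is a frame.

**(b)** The dual $p^*(E-B)=p(B)$ is a frame on $M^*$, with the two families exchanged. If $I$ is independent and $J$ is coindependent and disjoint from $I$, then $B\mapsto p(B\cup I)$ is a frame on $M/I\backslash J$. Deleting $f$ keeps the circuit vectors that vanish at $f$, and the nonzero restrictions of cocircuit vectors that have minimal support.

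**(c)** A frame on a binary matroid can be scaled to take only the values 0 and 1.

A frame is *real* if its values are the absolute values of the maximal minors of a real matrix. This agrees with the usage in Sec. 1. Call three nonnegative numbers *degenerate* if one is the sum of the other two. A frame is *locally real* if the three products in (2.1) are always degenerate. Real frames are locally real by the Plücker relations. Duality and scaling preserve each of the properties real, locally real and blocking.

Given $S$ and an element $0\notin S$, put

$$V=\{m\notin S:\ p_{0m}>0\},\qquad d_{mn}=\frac{p_{mn}}{p_{0m}p_{0n}}\quad(m,n\in V).\tag{2.2}$$

The three products for the quadruple $0,l,m,n$ are proportional to $d_{mn},d_{ln},d_{lm}$. Hence $d$ is a pseudometric on $V$.

Finally, every vector $v$ of a real subspace is a sum of elementary vectors $v^k$ whose nonzero coordinates agree in sign with those of $v$ [6]. For such a *conformal* sum we have $|v|=\sum_k|v^k|$, absolute values being taken coordinatewise.

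## 3. A SELF-BLOCKING POLYHEDRON

**Theorem 3.1.** *Every blocking frame is locally real.*

*Proof.* Suppose not. Then for some $S$ and $0$, the pseudometric (2.2) has a nondegenerate triangle. Choose one of least perimeter, with vertices $1,2,3$. Put $U=\{0,1,2,3\}$ and $J=E-S-U$. The six numbers $p_{ij}$ on $U$ are positive, and we may scale so that

$$p_{01}=p_{23},\qquad p_{02}=p_{13},\qquad p_{03}=p_{12}.\tag{3.1}$$

Scaling only multiplies $d$ by a constant.

Let $Y$ consist of the restrictions to $U$ of the cocircuit vectors that vanish on $S$. Let $X$ consist of the restrictions to $U$ of the circuit vectors that vanish on $J$. By the first paragraph of Sec. 2, $P(X_e)$ and $P(Y_e)$ are blockers of each other for every $e\in U$. We show first that $P(X_0)=P(Y_0)$, and then that this is impossible.

Apart from zero vectors, the members of $Y$ are $y^m=(p_{m0},p_{m1},p_{m2},p_{m3})$ for $m\notin S$. Two applications of (2.1), joined by (3.1), give

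$$p_{m0}p_{n1}\le p_{m1}p_{n0}+p_{mn}p_{01}\le p_{m1}p_{n0}+p_{m2}p_{n3}+p_{m3}p_{n2}.$$

By symmetry, $Y\perp\sigma Y$ for each of the coordinate permutations

$$\sigma=(01)(23),\quad(02)(13),\quad(03)(12).$$

We have $p^*(J+i+j)=p_{kl}$ when $\{i,j,k,l\}=U$, so the dual frame also satisfies (3.1). Hence $X\perp\sigma X$ as well.

Next observe that

$$u\perp Y\ \text{ and }\ v\perp X\quad\text{imply}\quad u\perp v.\tag{3.2}$$

Indeed, if $u_ev_e>0$, then $u|_{U-e}/u_e$ lies in the blocker of $P(Y_e)$, which is $P(X_e)$. Also $v|_{U-e}/v_e$ lies in the blocker of $P(X_e)$. So their inner product is at least 1.

Let $\rho,\sigma,\tau$ be the three permutations, so that $\rho=\tau\sigma$. By (3.2), $\sigma Y\perp\tau X$, and hence $\rho Y\perp X$. Since also $\rho Y\perp Y$, a second use of (3.2) gives $\rho Y\perp\rho Y$, that is, $Y\perp Y$. Likewise $X\perp X$. Each of $P(X_0)$ and $P(Y_0)$ is therefore contained in its blocker, which is the other. Thus $P(Y_0)$ is its own blocker.

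After a positive scaling of its three coordinates, $P(Y_0)$ becomes

$$P=\operatorname{conv}\{v^m:m\in V\}+\mathbb R_+^3,\qquad v^m=(d_{m1},d_{m2},d_{m3}).$$

Consequently $P$ and $\hat P$ have equally many extreme points. Now $P^-\subseteq P\subseteq P^+$, where

$$P^-=\operatorname{conv}\{v^1,v^2,v^3\}+\mathbb R_+^3,\qquad P^+=\{v\ge0:\ v_i+v_j\ge d_{ij}\text{ for }i\ne j\}.$$

The polyhedron $P^+$ has four extreme points: $v^1,v^2,v^3$ and the solution $c$ of the three equations $c_i+c_j=d_{ij}$, which is positive by nondegeneracy. Its blocker has three extreme points, one in each coordinate plane. These three are also extreme in the blocker of $P^-$, which must have a fourth because $P^-\ne P^+$. Hence $P$ is neither $P^-$ nor $P^+$.

We obtain a contradiction by showing that every $v=v^m$ outside $P^-$ equals $c$. We claim that

$$v_2<v_1+d_{12},\qquad v_1+v_2<d_{13}+d_{23}.\tag{3.3}$$

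The segment from $v^1$ to $v^3$ consists of the points $(t,z(t),d_{13}-t)$ with $0\le t\le d_{13}$. Here $z$ is affine, runs from $d_{12}$ to $d_{23}$, and has slope in $[-1,1]$.

Suppose $v_1\le d_{13}$. We have $v_3\ge d_{13}-v_1$, and $v$ dominates no point of the segment. Therefore

$$v_2<z(v_1)\le\min(d_{12}+v_1,\ d_{23}+d_{13}-v_1),$$

which is (3.3). Suppose instead $v_1>d_{13}$. As $v$ does not dominate $v^3$, we have $v_2<d_{23}$. This gives the first inequality of (3.3), and the second follows from the previous case with 1 and 2 exchanged. The claim is proved, and by symmetry also $v_1<v_2+d_{12}$.

By the second inequality of (3.3), the triangle $m,1,2$ has smaller perimeter than $1,2,3$, so it is degenerate. The only equality left available is $v_1+v_2=d_{12}$. The same holds for the other two pairs, and so $v=c$. ∎

## 4. REAL FRAMES AND MINORS

The graph of a matrix is the bipartite graph on its rows and columns whose edges are the nonzero entries. Part (i) of the next lemma is the familiar argument of Camion; compare [8].

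**Lemma 4.1.** (i) *If real matrices $[I\,|\,A]$ and $[I\,|\,A']$ give the same frame, then $A'$ is obtained from $A$ by changing signs of rows and columns.*

(ii) *Let two real frames agree on all sets that do not contain both $a$ and $b$. If deleting $a$ and $b$ leaves a connected matroid of the same rank, then the frames are equal.*

*Proof.* (i) Change signs so that $A$ and $A'$ agree on a spanning forest of their common graph. If they still differ, choose a differing entry whose ends are closest in the graph of agreeing entries. It lies on a chordless cycle whose other entries agree. The corresponding determinants have absolute values $|\alpha+\beta|$ and $|\alpha-\beta|$ with $\alpha\beta\ne0$, a contradiction.

(ii) By (i), the frames have matrices $[I\,|\,A\,|\,a\,|\,b]$ and $[I\,|\,A\,|\,a\,|\,b']$. By (i) again, some sign changes fix $A$ and take $b$ to $b'$. Since the graph of $A$ is connected, they multiply all rows by the same sign. Hence $b'=\pm b$. ∎

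**Lemma 4.2.** *A locally real frame whose matroid has no Fano minor is real.*

*Proof.* Rank at most 1 is trivial. In rank 2 we may assume $M$ is simple, since by (2.1) parallel elements have proportional values of $p$. Form (2.2), let $\delta=d_{12}$ be the diameter of $V$, and put $t_m=d_{1m}$. All triangles are degenerate, so $d_{2m}=\delta-t_m$.

Suppose $d_{mn}\ne|t_m-t_n|$. The triangles $1,m,n$ and $2,m,n$ then give $d_{mn}=t_m+t_n=\delta$. The products for $1,2,m,n$ are proportional to $\delta^2,t_m^2,t_n^2$, so $t_mt_n=0$, a contradiction. Thus $d_{mn}=|t_m-t_n|$ throughout. The columns $(0,1)$ for $0$ and $p_{0m}(1,t_m)$ for $m\in V$ realize $p$.

Now let $p$ be a counterexample with $E$ as small as possible. Its rank and corank are at least 3, and $M$ is connected by (a). A connected matroid of rank at least 3 has a circuit with at least four elements. Hence the fundamental graph of some basis has a vertex of degree at least 3, and so has a spanning tree with at least three leaves. Two leaves $a,b$ lie on the same side, and by duality we may take them to be nonbasic. Then $M\backslash a,b$ is connected and has rank $r$.

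The frames on $M\backslash a$ and $M\backslash b$ are real. By Lemma 4.1(i) their matrices can be combined into one, whose frame $q$ agrees with $p$ on all sets not containing both $a$ and $b$. By minimality and Lemma 4.1(ii),

(4.1) *$p$ and $q$ agree on every proper minor $N$ that contains $a,b$ and for which $N\backslash a,b$ is connected and has the rank of $N$.*

Choose $S$ with $p(S+a+b)\ne q(S+a+b)$, and extend it to a basis $S+x+y$ of $M\backslash a,b$. Make these choices so that the distance from $x$ to $y$ in the fundamental graph of $M\backslash a,b$ is least. The minor on $a$, $b$ and a shortest path retains the disagreement, so by (4.1) it is $M$.

Since $r\ge3$, the path begins $x,c,z,d,z'$. Suppose $z'\ne y$. Then $z,z'\in S$ and $\{z,d,z'\}$ is a circuit. Replacing $z$ by $d$ in $S$ multiplies both $p(S+a+b)$ and $q(S+a+b)$ by the same ratio of coordinates of its circuit vector. It also shortens the path, a contradiction. So $z'=y$. Thus $r=3$, $S=\{z\}$, and $\{x,c,z\}$ and $\{y,d,z\}$ are circuits.

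For $w\in\{x,c,y,d\}$, applying (4.1) to $M/w$ gives $p(a,b,w)=q(a,b,w)$. Hence $p$ and $q$ differ only at $\{a,b,z\}$.

In the real projective plane of $q$, the points $x,c,y,d$ form a quadrangle with diagonal point $z$. The frames $p/a$ and $q/a$ are real. By Lemma 4.1(i) they can be realized in $\mathbb R^2$ with the same vectors for $x,c,y,d,z$. The quadratic form $w\mapsto\det(b,w)^2$ is determined by its values in three distinct directions. Since the frames differ at $\{b,z\}$, the points $x,c,y,d$ occupy at most two directions when seen from $a$. Therefore $a$ is a diagonal point of the quadrangle, and so is $b$.

If two of $a,b,z$ coincided in this plane, then $p$ would vanish on that pair together with each of $x,c,y,d$. The pair would be dependent in $M$, and both frames would vanish at $\{a,b,z\}$. So $a,b,z$ are the three diagonal points, and $q$ is a frame on the non-Fano matroid. Scale so that $q(a,b,z)=2$ and $q=1$ on all other bases. Degeneracy for $a,b,x,y$ gives $p(a,b,z)\in\{0,2\}$. Hence $p(a,b,z)=0$ and $M\cong F_7$, a contradiction. ∎

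Neither Fano matroid is representable over $\mathbb R$, so Theorem 3.1 and Lemma 4.2 give the following converse to Fulkerson's theorem.

**Theorem 4.3.** *A blocking frame is real if and only if its matroid has no Fano minor.*

**Theorem 4.4.** *Every minor of a blocking frame is a blocking frame.*

*Proof.* By duality it is enough to delete one element $f$, and we may assume $f$ is not a coloop. We claim that the restriction to $E-f$ of any cocircuit vector $y$ is a sum of cocircuit vectors of $M\backslash f$.

Let $H$ be the hyperplane on which $y$ vanishes. If $H-f$ has rank $r-1$, the restriction is itself a cocircuit vector. Otherwise let $S$ be a basis of $H-f$. The frame on $M/S$ has rank 2, so it is real by Theorem 3.1 and Lemma 4.2. The restriction of $y$ is then $|v|$ for a vector $v$ in the row space of a matrix for $M/S\backslash f$. A conformal decomposition of $v$ proves the claim.

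Hence, when column $f$ is dropped from $\mathcal Y_e$, every row dominates a convex combination of the rows that come from cocircuit vectors of $M\backslash f$. These rows therefore form the blocking matrix of the matrix obtained by deleting $f$ in $\mathcal X_e$. ∎

## 5. THE 3-CONNECTED CASE

A direct sum of blocking frames is a blocking frame, so a real frame on $U_{2,4}$ and the $(0,1)$-frame on $F_7$ can coexist for trivial reasons. In a 3-connected matroid they can coexist only in the presence of one of two minors.

**Theorem 5.1.** *Let $p$ be a blocking frame, or more generally a locally real frame, on a 3-connected matroid $M$. Then $p$ is real, or $M$ is binary, or $M$ has a minor isomorphic to $AG(3,2)'$ or $T_{12}'$.*

Besides Tutte's theorem that a matroid is binary exactly when it has no $U_{2,4}$-minor, we use these results.

**(A)** In a connected nonbinary matroid, every element lies in a $U_{2,4}$-minor [3].

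**(B)** If $M$ is 3-connected and nonbinary, and $M\backslash e$ and $M/e$ are both binary for some $e$, then $M\cong U_{2,4}$ [13].

**(C)** A 3-connected matroid with a proper $F_7$-minor has a 3-connected 8-element minor with an $F_7$-minor. If that 8-element minor is binary, it also has an $F_7^*$-minor. These are consequences of Seymour's splitter theorem [14, Ch. 12].

**(D)** The excluded minors for the class of matroids that are binary or ternary are $U_{2,5}$, $U_{3,5}$, $AG(3,2)'$, $T_{12}'$, and the direct sums and 2-sums of $U_{2,4}$ with $F_7$ or $F_7^*$ [11].

Call a matroid *critical* if it is minor-minimal among 3-connected nonbinary matroids with a Fano minor. The dual of a critical matroid is critical. The next lemma is close to a result of Semple and Whittle [15, Theorem 4.1], as used in [9]; we prove the form we need. Write $\lambda_M(Z)=r(Z)+r(E-Z)-r(M)$.

**Lemma 5.2.** *If $M$ is critical, every proper minor of $M$ that has a Fano minor is binary.*

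*Proof.* Suppose some $M'\in\{M\backslash g,M/g\}$ has a $U_{2,4}$-minor on a set $U$ and a Fano minor on a set $F$. Consider the tree decomposition of the connected matroid $M'$ by 2-sums [14, Sec. 8.3]. Each of the two minors has all but at most one of its elements on one side of every 2-separation, and so selects a 3-connected part of the decomposition containing a copy of it. These two parts differ, since $M$ is critical. An edge of the tree between them gives a set $P$ with

$$\lambda_{M'}(P)\le1,\qquad|P\cap U|\ge3,\qquad|P\cap F|\le1.\tag{5.1}$$

Choose $g,M',U,F,P$ so that $|P|$ is least.

We first show that $|P|=3$. Write $M'=M_P\oplus_2M_Q$, where $Q=E-g-P$. By (A), $M_P$ has a $U_{2,4}$-minor on the basepoint and three elements $u_1,u_2,u_3$. So $M'$ has a minor $K=U_{2,4}\oplus_2M_Q$ on $Q\cup\{u_1,u_2,u_3\}$.

Suppose $P$ has a fourth element $h$. One of $M\backslash h$ and $M/h$ has $K$ as a minor, and by duality we take it to be $M/h$. In $K$ choose a $U_{2,4}$-minor containing $u_1,u_2,u_3$ and a Fano minor inside $Q+u_1$. Let $P'$ satisfy (5.1) in $M/h$ for these two minors. Submodularity of rank gives

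$$\lambda_{M/h}(P\cap P')\le\lambda_{M/h}(P')+\lambda_M(P)-\lambda_M(P\cup P')\le1+2-2=1.$$

Here we used that $M$ is 3-connected and that at least five elements lie outside $P\cup P'$. The set $P\cap P'$ contains at least two elements of the chosen $U_{2,4}$-minor, and therefore at least three. It thus satisfies (5.1) in $M/h$ and is smaller than $P$, a contradiction.

So $P=\{u_1,u_2,u_3\}$. By duality assume $M'=M/g$. Then $P$ is a circuit and a cocircuit of $M/g$. In the 3-connected matroid $M$, it follows that $P$ is a cocircuit and $P+g$ is a circuit.

The matroid $M/u_1$ has a Fano minor, because $M/g/u_1\backslash u_2\cong M_Q$. Suppose $M/u_1$ is nonbinary. By (5.1) it has a 2-separation with at least three elements on each side. Moving at most one element puts its triangle $\{g,u_2,u_3\}$ on one side. Let $Z$ be the other side. Since $Z$ misses the cocircuit $P$, it does not span $u_1$. Hence $\lambda_M(Z)=\lambda_{M/u_1}(Z)\le1$, contradicting 3-connectivity.

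Thus $M/u_1$ is binary, and likewise $M/u_2$. But $M\backslash u_1$ is a series extension of $M\backslash u_1/u_2$, so it is binary too. This contradicts (B). ∎

**Lemma 5.3.** *A locally real frame $p$ on a critical matroid $M$ can be scaled to take only the values $0,1,2$.*

*Proof.* Call $a,b$ a *good pair* if $M\backslash a$ and $M\backslash b$ are binary and $M\backslash a,b$ is connected of rank $r$. Suppose there is one. By (c), scale $p$ to be $(0,1)$-valued on $M\backslash a$. On the bases of $M\backslash b$ it has the form $c\prod t_e$, and $t$ is constant on $E-a-b$ because $M\backslash a,b$ is connected. Scaling $a$ therefore makes $p$ take only the values 0 and 1 on sets not containing both $a$ and $b$.

Given a basis $S+a+b$, choose a basis $S+i+j$ of $M\backslash a,b$. Degeneracy for $a,b,i,j$ gives $p(S+a+b)=|\alpha\pm\beta|$ with $\alpha,\beta\in\{0,1\}$. So the lemma holds whenever $M$ or $M^*$ has a good pair.

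By duality, assume $M$ has an $F_7$-minor. There are three cases.

*Case 1: $|E|\ge9$.* By (C) and minimality, $M$ has both Fano matroids as minors. Dualizing if necessary, assume its corank is at least 5. Write $F_7^*\cong M/I\backslash J$ with $I$ independent and $J$ coindependent. Then $|J|\ge2$; take $a,b\in J$. By Lemma 5.2, $M\backslash a$ and $M\backslash b$ are binary.

If $M\backslash a,b$ were disconnected, an element outside the component containing the Fano minor could be either deleted or contracted while keeping that minor. This would contradict Lemma 5.2 and (B). So $a,b$ is a good pair.

*Case 2: $M\backslash a=F_7$.* If some $M\backslash b$ with $b\ne a$ has a nonreal frame, it is isomorphic to $F_7$ by Lemma 4.2, and $a,b$ is a good pair. Suppose all these frames are real. Scale $p$ to be $(0,1)$-valued on $F_7$. For a line $L$ of $F_7$, put $\phi(L)=p(a,i,j)$, where $i,j\in L$ are distinct. By (a), this does not depend on $i,j$.

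Fix $b$. By Lemma 4.1(i), we may realize $M\backslash a,b\cong M(K_4)$ by the differences of the unit vectors of $\mathbb R^4$, and $a$ by a vector $\alpha$ with coordinate sum zero. The four lines missing $b$ have values $|\alpha_i|$. The three lines through $b$ have values $|\alpha_1+\alpha_j|$, $j=2,3,4$. Hence

$$\sum_{L\not\ni b}\phi(L)^2=\sum_{L\ni b}\phi(L)^2.\tag{5.2}$$

Summing over $b$ gives $4\sum\phi^2=3\sum\phi^2$. So $\phi=0$ and $a$ is a loop, a contradiction.

*Case 3: $M/a=F_7$.* As in Case 2, either $M^*$ has a good pair or the frame on every $M/b$ with $b\ne a$ is real. Assume the latter, and scale $p$ to be $(0,1)$-valued on sets containing $a$.

Each 4-subset of $F_7$ is a line plus a point, or the complement of a line. Put $\phi(L)=p(L+f)$, which by (a) is independent of the point $f$ of $F_7$ outside $L$. Let $\psi(L)$ be the value of $p$ on the complement of $L$ in $F_7$.

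Fix $b$, and let $L_1,L_2,L_3$ be the lines through it. By Lemma 4.1(i), we can realize $M/b$ with $a=(0,0,1)$ and with the pairs $L_i-b$ of the forms $(1,0,*)$, $(0,1,*)$, $(-1,-1,*)$. The last coordinates within the $i$th pair differ by $\phi(L_i)$. So, for some real number $c_b$, the eight transversals of the three pairs have values

$$\bigl|\,c_b\pm\tfrac12\phi(L_1)\pm\tfrac12\phi(L_2)\pm\tfrac12\phi(L_3)\,\bigr|.\tag{5.3}$$

The four sign patterns of one parity are the lines $L$ missing $b$, and have values $\phi(L)$. The opposite patterns have values $\psi(L)$. Therefore

$$\sum_{L\not\ni b}\phi(L)^2=\sum_{L\not\ni b}\psi(L)^2=4c_b^2+\sum_{L\ni b}\phi(L)^2.$$

The point-line nonincidence matrix of $F_7$ is nonsingular, so $\phi=\psi$. Thus opposite patterns in (5.3) have equal values.

If some $c_b\ne0$, this forces $\phi(L_i)=0$ for $i=1,2,3$. Then $\phi$ and $\psi$ take only the values $0$ and $|c_b|$, and $p$ can be scaled to be $(0,1)$-valued. If all $c_b=0$, then (5.2) holds for every $b$. So $\phi=\psi=0$ and $a$ is a coloop, a contradiction. ∎

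*Proof of Theorem 5.1.* A blocking frame is locally real by Theorem 3.1. Suppose $p$ is not real and $M$ is not binary. By Lemma 4.2, $M$ has a Fano minor, and by passing to a minor we may assume $M$ is critical. Scale $p$ as in Lemma 5.3.

In a $U_{2,5}$-minor, the products in (2.1) would lie in $\{1,2,4\}$, so each triple of them would be proportional to $1,1,2$. The rank 2 case of Lemma 4.2 would then give four distinct real numbers $t_m$, every three of which form an arithmetic progression. This is impossible. Dually, $M$ has no $U_{3,5}$-minor.

By Lemma 5.2, $M$ has none of the four sums in (D) as a minor. Since $M$ is neither binary nor ternary, (D) leaves only $AG(3,2)'$ and $T_{12}'$. ∎

Neither of these two matroids is representable over any field [11, 15]. Together with (c), this gives the following.

**Corollary 5.4.** *Let $M$ be 3-connected and representable over some field. Every blocking frame on $M$ is either real or a scaling of the $(0,1)$-frame of a 1-flowing binary matroid. In particular, if $M$ is nonbinary, it carries a blocking frame if and only if it is representable over $\mathbb R$.*

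## 6. BLOCKING FRAMES FROM ±1 MATRICES

It remains to show that the last alternative in Theorem 5.1 occurs.

Let $H$ be a matrix with entries $\pm1$, with row set $R$ and column set $C$, each of size at least 2. Assume that no two rows and no two columns are proportional. Let $(\mathcal X,\mathcal Y)$ be the real frame of $[I\,|\,H]$ on $E=R\cup C$, and let $M$ be its matroid.

The family $\mathcal X$ contains the incidence vectors of the sets $R+c$, $c\in C$. Form $\mathcal X^\flat$ by replacing all of these by the incidence vector of $R$. Similarly, form $\mathcal Y^\flat$ by replacing the incidence vectors of the sets $C+i$, $i\in R$, by that of $C$. Supports remain incomparable, since $R$ is a basis of $M$.

**Theorem 6.1.** *For every such $H$, the pair $(\mathcal X^\flat,\mathcal Y^\flat)$ is a blocking frame. The bases of its matroid $M^\flat$ are those of $M$ other than $R$. If $H$ has rank at least 3, then $M^\flat$ is 3-connected.*

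*Proof.* Transposing $H$ exchanges the two families, so it suffices to consider $e\in R$. Change column signs so that row $e$ of $H$ is all ones. Let $H_i$ denote row $i$, and for $t\in\mathbb R^{R-e}$ put

$$h(t)=1+\sum_it_iH_i\in\mathbb R^C,\qquad g(t)=(|t|,|h(t)|)\in\mathbb R_+^{E-e}.$$

Let $\mathcal B=P(\mathcal Y_e)$ and $\mathcal Q=P(\mathcal Y_e^\flat)$. The rows of $\mathcal Y_e$ have the form $g(t)$, and $\mathcal Y_e^\flat$ omits only $g(0)$. By Fulkerson's theorem, $\mathcal X_e$ defines $\mathcal B$. Passing to $\mathcal X_e^\flat$ replaces some of its inequalities by the stronger inequality $w(R-e)\ge1$, where $w(R-e)=\sum_{i\in R-e}w_i$. So we must show that

$$\mathcal Q=\{w\in\mathcal B:\ w(R-e)\ge1\}.\tag{6.1}$$

If $g(t)$ is a row with $t\ne0$, minimality of its support forces a zero in $h(t)$. Hence $\|t\|_1\ge1$. This gives one inclusion.

For the other, note first that

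(6.2) *if $h(t)$ has a nonpositive coordinate, then $g(t)\in\mathcal Q$.*

Indeed, row $e$ of $[I\,|\,H]$ cannot then occur in a conformal decomposition of the vector $(1,t,h(t))$. Let $u_i$ be the unit vector for $i\in R-e$. Row $H_i$ has entries of both signs, so $g(u_i)$ and $g(-u_i)$ lie in $\mathcal Q$ by (6.2). So does their average, $g(0)+u_i$.

Let $w$ belong to the right side of (6.1). The coordinates of $g$ are convex, so $w\ge g(t)$ for some $t$. Put $s=\|t\|_1$. If $s\le1$, then $h(t)\ge0$ and

$$g(t)=(1-s)g(0)+\sum_i|t_i|\,g(\pm u_i),$$

with the sign of $t_i$ in the $i$th term. The coordinates of $w-g(t)$ on $R-e$ sum to at least $1-s$. Hence there are $\mu_i\ge0$ with sum $1-s$ such that

$$w\ge\sum_i\mu_i\bigl(g(0)+u_i\bigr)+\sum_i|t_i|\,g(\pm u_i).$$

Thus $w\in\mathcal Q$.

If $s>1$, we show that $g(t)\in\mathcal Q$. By (6.2) we may assume $h(t)>0$, and by the previous case $g(t/s)\in\mathcal Q$. If $\sum t_iH_i\ge0$, then $g(t)\ge g(t/s)$ and we are done. Otherwise let $\theta>1$ be least such that $h(\theta t)$ has a zero coordinate. Then $g$ is affine on the segment from $t/s$ to $\theta t$, and its values at both ends lie in $\mathcal Q$. This proves (6.1).

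The description of the bases follows from that of the circuits. For partitions $R=R_1\cup R_2$ and $C=C_1\cup C_2$, we have

$$\lambda_M(R_1\cup C_1)=\operatorname{rank}H[R_1,C_2]+\operatorname{rank}H[R_2,C_1].$$

Since $H$ has no zero entries and no proportional rows or columns, $M$ is 3-connected. Passing to $M^\flat$ changes only the rank of $R$, and $\lambda_{M^\flat}(R)=\operatorname{rank}H-1$. The last assertion follows. ∎

For $m=3,5$, let $G_m$ be the vertex-edge incidence matrix of an $m$-cycle, and put

$$H^{(m)}=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2G_m\end{pmatrix},\qquad D^{(m)}=\begin{pmatrix}2&\mathbf 1^T\\-\mathbf 1&-G_m\end{pmatrix}.$$

These matrices occur, for a different purpose, in work of Choi and Vallée [5] that continues Truemper's study of complement total unimodularity. We take two facts from there. First, every proper $k\times k$ minor of $H^{(m)}$ is $0$ or $\pm2^{k-1}$, and $\det H^{(m)}=\pm2^{m+1}$. Second, $[I\,|\,D^{(m)}]$ represents modulo 2 the matroid $AG(3,2)$ for $m=3$ and $T_{12}$ for $m=5$.

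**Corollary 6.2.** *The matroids $AG(3,2)'$ and $T_{12}'$ carry blocking frames. So do infinitely many other 3-connected matroids representable over no field.*

*Proof.* Take $H=H^{(m)}$, halve its columns, and double $p$. Then $p(R)=p(C)=2$, and $p=1$ on every other basis. Pivoting on the corner entry gives $[I\,|\,D^{(m)}]$, whose maximal minors have exactly these absolute values. Reduction modulo 2 therefore destroys precisely the bases $R$ and $C$. So $M^\flat$ is obtained from $AG(3,2)$ or $T_{12}$ by relaxing the circuit-hyperplane $C$.

If any $H$ as in Theorem 6.1 contains $H^{(3)}$ as a submatrix, then contracting the other rows and deleting the other columns exhibits $AG(3,2)'$ as a minor of $M^\flat$. Hence $M^\flat$ is representable over no field, and it is 3-connected by Theorem 6.1. Almost every large square $\pm1$ matrix meets these conditions. ∎

The smallest example can be read off from the Fano plane. The incidence matrix of its seven lines is Lehman's well-known example [10] whose blocking matrix contains the row $(\frac13,\dots,\frac13)$. Replace one line $L$ by the four rows that have ones on $L$ and a 2 at one point off $L$. The blocking matrix then consists of the seven lines and one more row, equal to $\frac12$ off $L$ and $0$ on $L$. This is the blocking pair of $AG(3,2)'$ at an element of the relaxed circuit-hyperplane.

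We have not described all blocking frames that contain one of the two exceptional minors. By Theorems 3.1 and 4.4, such a frame must be locally real and all its binary minors must be 1-flowing. We do not know whether these two conditions are sufficient.
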